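# The Price of Pooling: Federated Regret Minimization with Anonymous Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fed-UCBVI algorithm (Labbi et al., 2024) computes its policies from the agents' pooled data, and its regret bound grows linearly with the number of episodes $T$ as soon as the agents differ. We ask what any algorithm can learn from pooled data. In our model, $M$ agents run one broadcast policy in $M$ different MDPs, and the server receives their trajectories without labels. We prove that, among bounds polynomial in the numbers of states and actions and in the horizon, the optimal federated regret is
$$\min\{T,\;M^{1/2}\,T^{3/4}\},$$
up to factors $(MT)^{o(1)}$. The upper bound allows arbitrary heterogeneity. Its algorithm has each agent flip a private coin between two policies, and learns from the fluctuations of the global counters. The lower bound holds at every fixed positive level of heterogeneity. Pooling therefore permits sublinear regret, but it turns the speed-up in $M$ into a slow-down. With deterministic broadcast policies, no exponent below one is achievable.

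## 1 INTRODUCTION

**Table 1:** Learning one policy for $M$ heterogeneous MDPs.

| Data used in each episode | Policies played | Regret | Reference |
|---|---|---|---|
| Pooled data (local counters for synchronization) | Deterministic | $\lesssim 1+\sqrt{T/M}+(\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r})T$ | Labbi et al. (2024) |
| One random agent, labeled | Any fixed class | $\lesssim\sqrt{MT}$ | Zhou et al. (2023) |
| One random agent, unlabeled | Arbitrary | Learning time exponential in $M$ | Kwon et al. (2021) |
| All agents, unlabeled | One private coin | $\lesssim M^{1/2}T^{3/4}$ | **Theorem 4.1** |
| All agents, unlabeled | Arbitrary | $\gtrsim\min\{T,M^{1/2}T^{3/4}\}$ | **Theorem 5.1** |
| All agents, unlabeled | Deterministic | $\gtrsim T$ with $M=O(\log T)$ | **Proposition 5.3** |

*Factors polynomial in the numbers of states $S$ and actions $A$ and in the horizon $H$ are omitted, as are factors $(MT)^{o(1)}$. The heterogeneity levels $\varepsilon_{\mathsf p},\varepsilon_{\mathsf r}$ are defined in Section 3.2.*

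In federated reinforcement learning (FRL), agents in separate environments cooperate through a server to find one policy that is good on average. Labbi et al. (2024) gave a regret guarantee for this problem with heterogeneous agents. Their algorithm, Fed-UCBVI, has regret
$$\widetilde O\Big(\sqrt{H^3SAT/M}+H^3S^2A+TH(H\varepsilon_{\mathsf p}+\varepsilon_{\mathsf r})\Big).$$

Fed-UCBVI weights each agent's estimate by that agent's visit count. The weighted kernel is then exactly $N_h(s,a,s')/N_h(s,a)$, a ratio of global counters. The aggregated rewards and the bonuses are also functions of pooled data. Thus the policy update never uses which agent produced which trajectory. The same restriction arises whenever a system keeps only anonymized logs of its users.

This leads to our question: *can pooled data give sublinear federated regret, and do more agents still help?*

There is reason to expect a negative answer. Unlabeled trajectories from $M$ environments resemble samples from a latent MDP, which can take exponentially many episodes to learn. However, in a federation every agent takes part exactly once per episode. This leaves the means of the counters unchanged, but it lowers their variances by an amount that depends on how the agents differ. That difference turns out to be enough.

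Our contributions are as follows.

- We introduce Fed-Coin, which uses only the global counters of each episode and the total reward. Its regret is $\widetilde O(\mathrm{poly}(S,A,H)\,M^{1/2}T^{3/4})$ under arbitrary heterogeneity.
- We prove that both exponents are optimal, even if the server sees whole unlabeled trajectories and the heterogeneity is an arbitrarily small constant. In particular, regret can stay linear for $M^{2-o(1)}$ episodes.
- We show that deterministic broadcast policies do not suffice. With them, logarithmically many agents force nearly linear regret.

Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 present the upper and lower bounds. Complete proofs are in the appendices.

## 2 RELATED WORK

**Federated Reinforcement Learning.** Jin et al. (2022) studied the average value of a shared policy in heterogeneous environments. The regret bounds of Labbi et al. (2024), and of Liang et al. (2026) for nearly identical linear MDPs, both contain a term linear in $T$. Labbi et al. (2025) showed that randomization can raise the optimal federated value. It has a different role here: our comparator is deterministic, and randomization serves to gather information.

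**Latent MDPs.** In a latent MDP, a hidden environment is drawn independently in each episode. Kwon et al. (2021) proved a sample complexity lower bound exponential in $M$, and Proposition 5.3 adapts their construction. If the environment is revealed after each episode, $\sqrt T$ regret is possible (Kwon et al., 2021; Zhou et al., 2023). Our feedback has no labels and we assume no separation between environments. We know of no earlier sublinear regret bound with polynomial prefactors for this feedback.

**Aggregate and Shuffled Data.** It is classical that unequal Bernoulli trials have less variance than a binomial with the same mean. Bernstein and Sheldon (2016) use second moments of aggregate counts to estimate a Markov chain shared by a population. Han and Niles-Weed (2024) bound the distance between a shuffled sample and its i.i.d. counterpart, using a centered expansion and complex Gaussians. The fourth-power scaling in their Gaussian example is analogous to the one behind our exponent $3/4$.

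**Techniques.** The upper bound uses the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016), minimax duality as in Bubeck et al. (2015), and the performance-difference identity (Kakade and Langford, 2002). The lower bound uses Charlier expansions (Zacharovas and Hwang, 2010), Lindeberg's replacement method, and the fact that bounded indistinguishability does not fool the OR function (Bogdanov et al., 2016).

## 3 SETTING

### 3.1 Anonymous Federated Reinforcement Learning

**Policies and Values.** A *federation* $\theta$ consists of $M$ MDPs with the same $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. Agent $i$ has unknown kernels $\mathsf P^i_h$ and unknown deterministic rewards $\mathsf r_h^i\in[0,1]$. Its value under a policy $\pi$ is $V^{i,\pi}$, and
$$J(\pi):=\frac1M\sum_{i=1}^M V^{i,\pi}.$$
Let $\Pi$ be the set of deterministic Markov policies, and let $\pi^\star(\theta)$ maximize $J$ over $\Pi$, with fixed tie-breaking.

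There are $D:=SAH$ triples $x=(h,s,a)$. We write $d^{i,\pi}(x)$ for the probability that agent $i$ visits $x$ under $\pi$. The *global counter* $N(x)$ of an episode is the number of agents that visit $x$ in it.

**Learning Protocol.** In episode $t$, the server broadcasts a policy $\pi_t$. This policy may be randomized and may depend on the history of the current episode. All agents run it with independent private randomness, and they retain nothing between episodes. The server then receives the *multiset* of the $M$ trajectories, including rewards. We call an algorithm for this protocol *anonymous*.

Fed-UCBVI depends on the agents' identities only through its synchronization times. It is anonymous if these times are set by doubling of the global counters.

**Federated Regret.** Following Labbi et al. (2024), we set
$$\mathfrak R(T):=T\max_{\pi\in\Pi}J(\pi)-\sum_{t=1}^T J(\pi_t).$$

### 3.2 Environmental Heterogeneity

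We use the heterogeneity measure of Labbi et al. (2024). A federation has heterogeneity $(\varepsilon_{\mathsf p},\varepsilon_{\mathsf r})$ if there are a common kernel $\mathsf P^{\mathsf c}$ and individual kernels $\mathsf P^{\mathsf{ind},i}$ such that
$$\mathsf P_h^i=(1-\varepsilon_{\mathsf p})\mathsf P_h^{\mathsf c}+\varepsilon_{\mathsf p}\mathsf P_h^{\mathsf{ind},i},\qquad \|\mathsf r_h^i-\mathsf r_h^j\|_\infty\le\varepsilon_{\mathsf r}$$
for all $i,j,h$. Our upper bound needs no such condition. Our lower bounds hold for any fixed $\varepsilon_{\mathsf p}>0$, with $\varepsilon_{\mathsf r}=0$.

## 4 FED-COIN ALGORITHM

Let $\Theta$ be the finite set of federations whose transition probabilities and rewards are multiples of $1/q$, where $q:=MDT^2$.

> **Algorithm 1: Fed-Coin**
>
> **Input:** a prior $\nu$ on $\Theta$. Repeat the following round until $T$ episodes have been played.
>
> 1. *Policy selection.* Draw $\theta,\theta'$ independently from $\nu$. Set $\pi=\pi^\star(\theta)$ and $\pi'=\pi^\star(\theta')$.
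> 2. *Data collection.* Run two episodes of $\pi$ and two of $\pi'$. Then run two episodes, in each of which every agent flips a fresh fair coin to choose between $\pi$ and $\pi'$.
> 3. *Record.* Keep the global counters of the six episodes. Draw a bit whose mean is the total reward of the first episode divided by $MH$.
> 4. *Update.* Replace $\nu$ by its posterior given these counters and this bit. If they have probability zero, leave $\nu$ unchanged.

**What the Counters Reveal.** If agent $i$ visits $x$ with probability $u_i$, then
$$\mathbb E N(x)-\operatorname{Var}N(x)=\sum_i u_i^2 .$$
In a coin episode, $u_i=\frac12(d^{i,\pi}(x)+d^{i,\pi'}(x))$. By polarization, a round gives an unbiased estimate of
$$G_x(\pi,\pi'):=\frac1M\sum_{i=1}^M d^{i,\pi}(x)\,d^{i,\pi'}(x).\tag{1}$$
This quantity measures whether the *same* agents reach $x$ under the two policies. The server can estimate it without identifying any agent.

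**Regret Bound.** Our first main result is the following.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For all $S,A,H,M,T$, there is a distribution over priors such that Fed-Coin, started from a prior drawn from it, satisfies on every federation*
$$\mathbb E\,\mathfrak R(T)\le C\,H\,(SAH)^{7/4}\sqrt{\log(2MSAHT)}\;M^{1/2}\,T^{3/4}.$$

*Sketch of the proof.* Suppose that a signed combination of policies has total weight one and, for every agent, puts no mass on actions that differ from $\pi$. Then it has the same value as $\pi$. This condition can be read off the Gram matrices (1), so it is enough to learn these matrices and the values of the policies being played.

Each $G_x$ has rank at most $M$, although its posterior mean need not. If the posterior mean is far from having rank $\widetilde O(M)$, the round is informative about the whole federation. Otherwise, $\widetilde O(MD)$ functions suffice to build the signed combinations, and large regret makes the round informative about $\pi^\star$. The regret of a round is therefore at most about
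$$(M I)^{1/4}+M^{1/2}(I^\star)^{1/4},$$
where $I$ and $I^\star$ are the information gained about $\theta$ and about $\pi^\star$. Up to factors polynomial in $D$, these sum to $\widetilde O(M)$ and $O(1)$ respectively. Both terms thus contribute $M^{1/2}T^{3/4}$. Appendix A gives the full proof. ∎

## 5 LOWER BOUNDS

**More Agents Slow Learning Down.** The next theorem applies to all anonymous algorithms, including those that use whole trajectories and history-dependent policies.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ and integer $r\ge2$, there is $C=C(r,\varepsilon)$ such that the following holds for every integer $k\ge1$. Suppose that*
$$S\ge3,\qquad H\ge 2rk+4,\qquad A\ge C\,(MT)^{1/k},\qquad M\ge C^k\log(2T).$$
*Then, for every anonymous algorithm, some federation with heterogeneity $(\varepsilon,0)$ gives*
$$\mathbb E\,\mathfrak R(T)\ge C^{-k}\,H\,\min\big\{T,\;M^{1/2-1/r}\,T^{3/4}\big\}.$$

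For large constants $r$ and $k$, the horizon is constant and $A$ is an arbitrarily small power of $MT$. If $T$ is polynomial in $M$, one may instead take $k$ to be a small multiple of $\log M$. Then $A$ is constant and $H=O(\log M)$. Some growth of the MDP is needed, since treating policies as bandit arms gives regret $O(H\sqrt{A^{SH}T})$.

*Sketch of the proof.* A secret action sequence earns extra reward. About half of the agents form teams of bounded size, and each of them enters the informative part of the MDP with probability $\sigma$. Away from the secret, every team has the same average behavior. The other agents supply Poisson noise.

A team is then visible only through second moments, at a rate of about $(\sigma^2/M)^2$ per episode. Moreover, up to order $r$, its moments have a law that does not depend on the secret. The secret stays hidden as long as $T\sigma^4\ll M^{2-4/r}$, and each episode costs order $\sigma H$. Appendix B gives the full proof. ∎

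Together, the two theorems determine all achievable exponents.

**Corollary 5.2.** *Fix $\varepsilon\in(0,1)$, $a\in\mathbb R$ and $b\le1$. An anonymous algorithm can guarantee*
$$\mathbb E\,\mathfrak R(T)\le \mathrm{poly}\big(S,A,H,\log(2MT)\big)\,M^aT^b$$
*on all federations with heterogeneity $(\varepsilon,0)$ if and only if $b\ge3/4$ and $a+2b\ge2$.*

In particular, any such bound that does not grow polynomially with $M$ must be linear in $T$.

**Deterministic Policies Do Not Suffice.** In the protocol of Labbi et al. (2024), the broadcast policy belongs to $\Pi$. Under this restriction, no bound $\mathrm{poly}(M,S,A,H)\,T^b$ with $b<1$ is possible, even if the server randomizes.

**Proposition 5.3.** *For every $\varepsilon\in(0,1)$ and $T\ge2$, there are $M=O(\log T)$ and $H=O(\varepsilon^{-1}\log^2T)$ with the following property. Every anonymous algorithm that broadcasts only policies in $\Pi$ has $\mathbb E\,\mathfrak R(T)\ge HT/(4M)$ on some federation with $S=4$, $A=2$ and heterogeneity $(\varepsilon,0)$.*

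## 6 CONCLUSION

Pooled data suffice to learn the best common policy of an arbitrary federation, provided that agents can flip a private coin. The optimal regret scales as $M^{1/2}T^{3/4}$, so labels are needed both for $\sqrt T$ regret and for any speed-up in a sublinear bound.

These results are statistical. Fed-Coin is not computationally efficient, and even planning over $\Pi$ is NP-hard (Steimle et al., 2021). Its randomized prior comes from a minimax argument, and it updates its policies every six episodes. We leave open the optimal dependence on $S,A,H,\varepsilon_{\mathsf p}$ and the least communication compatible with the optimal regret.

---

# Supplementary Materials

## A REGRET ANALYSIS

### A.1 Three ingredients

**Lemma A.1 (Estimating the Gram matrix).** *For each $x$, there is a function $\widehat G_x$ of the counters of a round such that, for every federation and every pair $\pi,\pi'$,*
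$$\mathbb E\widehat G_x=G_x(\pi,\pi'),\qquad \mathbb E\widehat G_x^2\le12.$$

*Proof.* Let $N,N'$ be the counters of $x$ in two episodes in which agent $i$ visits $x$ with probability $u_i$. Set
$$Z:=\frac NM-\frac{(N-N')^2}{2M}.$$
Then $\mathbb EZ=\frac1M\sum_i\big(u_i-u_i(1-u_i)\big)=\frac1M\sum_iu_i^2$.

The difference $N-N'$ is a sum of $M$ independent centered variables in $\{0,\pm1\}$, each of variance at most $1/2$. Hence $\mathbb E(N-N')^4\le M/2+3M^2/4\le5M^2/4$. Since $Z$ is a difference of two nonnegative terms, $\mathbb EZ^2\le1+5/16$.

Form $Z^\pi$, $Z^{\pi'}$ and $Z^{\rm coin}$ from the three pairs of episodes, and let
$$\widehat G_x:=2Z^{\rm coin}-\tfrac12Z^\pi-\tfrac12Z^{\pi'}.$$
Its mean is (1), and $\mathbb E\widehat G_x^2\le9\cdot21/16\le12$. ∎

For $x=(h,s,a)$ and $\pi\in\Pi$, we write $x\notin\pi$ if $a\ne\pi_h(s)$.

**Lemma A.2 (Signed combinations).** *In any single MDP, for $\pi\in\Pi$ and $\gamma\in\mathbb R^\Pi$ with $\sum_{\pi'}\gamma(\pi')=1$,*
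$$V^\pi-\sum_{\pi'}\gamma(\pi')V^{\pi'}\le H\sum_{x\notin\pi}\Big|\sum_{\pi'}\gamma(\pi')d^{\pi'}(x)\Big|.$$

*Proof.* The performance-difference identity states that
$$V^\pi-V^{\pi'}=\sum_{x=(h,s,a)}d^{\pi'}(x)\big(V_h^\pi(s)-Q_h^\pi(s,a)\big).$$
The last factor vanishes unless $x\notin\pi$, and its absolute value is at most $H$. Multiply by $\gamma(\pi')$ and sum over $\pi'$. ∎

**Lemma A.3 (Averages of low-rank operators).** *Let $G$ be a random positive semidefinite operator on a finite-dimensional Hilbert space, with rank at most $M$ and trace at most $1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar G=\mathbb EG$, padded with zeros, and let $v=\mathbb E\|G-\bar G\|_{\rm HS}^2$. Then*
$$t_j:=\sum_{i>j}\lambda_i\le\max\big\{e^{-j/(2M)},\sqrt{2Mv}\big\}.$$

*Proof.* Let $P$ project onto the eigenvectors of index greater than $j$. As $PGP$ has rank at most $M$,
$$t_j^2=(\mathbb E\operatorname{tr}PGP)^2\le M\,\mathbb E\|PGP\|_{\rm HS}^2\le M\big(v+\|P\bar GP\|_{\rm HS}^2\big)\le Mv+M\lambda_{j+1}t_j .$$
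If $t_j>\sqrt{2Mv}$, this gives $\lambda_{j+1}\ge t_j/(2M)$, so $t_{j+1}\le(1-\frac1{2M})t_j$. The claim follows because $t_0\le1$ and $(t_j)$ is nonincreasing. ∎

### A.2 Regret of one round

Suppose that the true federation $\theta$ is drawn from the algorithm's prior, and condition on all earlier rounds. Let $\rho$ be the posterior law of $\pi^\star=\pi^\star(\theta)$. Let $I$ and $I^\star$ be the mutual information of the round's policies and record with $\theta$ and with $\pi^\star$, respectively.

Write $\bar J,\bar G_x$ for posterior means, and $\bar J^\pi,\bar G_x^\pi$ for posterior means given $\pi^\star=\pi$. The expected regret of the round is $6\Delta$, where
$$\Delta:=\mathbb E_{\pi\sim\rho}\big[\bar J^\pi(\pi)-\bar J(\pi)\big].$$

**Lemma A.4.** *With $n:=2+D\lceil2M\log T\rceil$,*
$$\Delta\le5HD\Big(T^{-1/2}+(MI)^{1/4}+\sqrt n\,(I^\star)^{1/4}\Big).$$

*Proof.* We work in $L^2(\rho)$. The kernel $G_x$ defines the operator $\frac1M\sum_if_{i,x}\otimes f_{i,x}$, where $f_{i,x}(\pi):=d^{i,\pi}(x)$. This operator is positive semidefinite, with rank at most $M$ and trace at most $1$. The squared Hilbert–Schmidt norm of a kernel is its mean square under $\rho\otimes\rho$.

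**Step 1: Information.** The two policies of the round have law $\rho\otimes\rho$ and are independent of $\theta$. Apply Lemma D.1 to $\widehat G_x$ for each fixed pair, and average. By Lemma A.1,
$$\mathbb E\|G_x-\bar G_x\|_{\rm HS}^2\le48I,\qquad \mathbb E_{\pi\sim\rho}\|\bar G_x^\pi-\bar G_x\|_{\rm HS}^2\le48I^\star.\tag{2}$$
The same argument applied to the reward bit, together with $0\le J\le H$, gives
$$\mathbb E_{\pi\sim\rho}\|\bar J^\pi-\bar J\|^2\le H^2\min\{1,4I^\star\}\le2H^2\sqrt{I^\star}.\tag{3}$$

**Step 2: Choice of the combinations.** Let $W\subset L^2(\rho)$ be spanned by the constant function, by $\bar J$, and by the top $\lceil2M\log T\rceil$ eigenvectors of each $\bar G_x$ (all of them, if there are fewer). Let $P_W$ be the orthogonal projection onto $W$, and $P_W^\perp$ its complement. Lemma A.3 and (2) give
$$\operatorname{tr}(P_W^\perp\bar G_x)\le T^{-1}+\sqrt{96MI}.\tag{4}$$

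For an orthonormal basis $(e_j)$ of $W$ and $\pi$ in the support of $\rho$, define $c_\pi:=\sum_je_j(\pi)e_j$. Then
$$\langle c_\pi,f\rangle=(P_Wf)(\pi),\qquad \mathbb E_{\pi\sim\rho}\|c_\pi\|^2=\dim W\le n.$$
In particular, $\langle c_\pi,1\rangle=1$ and $\langle c_\pi,\bar J\rangle=\bar J(\pi)$.

Apply Lemma A.2 to each agent with $\gamma(\pi')=\rho(\pi')c_\pi(\pi')$. Average over the agents and over $\theta$ given $\pi^\star=\pi$. By Cauchy–Schwarz,
$$\bar J^\pi(\pi)-\bar J(\pi)\le\langle c_\pi,\bar J^\pi-\bar J\rangle+H\sum_{x\notin\pi}\langle c_\pi,\bar G_x^\pi c_\pi\rangle^{1/2}.\tag{5}$$

**Step 3: Averaging over $\pi\sim\rho$.** By (3), the first term of (5) has mean at most $H\sqrt{2n}\,(I^\star)^{1/4}$. For the other terms, use
$$\langle c_\pi,\bar G_x^\pi c_\pi\rangle^{1/2}\le\langle c_\pi,\bar G_xc_\pi\rangle^{1/2}+\|c_\pi\|\,\|\bar G_x^\pi-\bar G_x\|_{\rm HS}^{1/2}.$$
By (2), Cauchy–Schwarz and Jensen's inequality, the last product has mean at most $\sqrt n\,(48I^\star)^{1/4}$.

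Finally, if $x\notin\pi$, then $f_{i,x}(\pi)=0$ in every federation. Hence $\langle c_\pi,f_{i,x}\rangle=-(P_W^\perp f_{i,x})(\pi)$, and
$$\mathbb E_{\pi\sim\rho}\big[\mathbf 1\{x\notin\pi\}\langle c_\pi,\bar G_xc_\pi\rangle\big]\le\mathbb E_\theta\,\frac1M\sum_i\|P_W^\perp f_{i,x}\|^2=\operatorname{tr}(P_W^\perp\bar G_x).$$
Bound this by (4), take square roots, and sum over the $D$ triples. The lemma follows since $96^{1/4}\le5$ and $48^{1/4}+\sqrt2\le5$. ∎

### A.3 Proof of Theorem 4.1

**Bayesian regret.** Every episode of Fed-Coin has nonnegative regret, so we may complete the last round. By the chain rule, the expectations of $I$ over all rounds sum to at most $\log|\Theta|$. Those of $I^\star$ sum to at most $\log|\Pi|$. There are at most $T$ rounds. For every prior, Lemma A.4 and Hölder's inequality therefore bound the Bayesian regret by
$$B:=30HD\Big(\sqrt T+T^{3/4}\big[(M\log|\Theta|)^{1/4}+\sqrt n\,(\log|\Pi|)^{1/4}\big]\Big).$$
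With $\iota:=\log(2MDT)$, we have
$$\log|\Pi|\le D,\qquad n=O(MD\iota),\qquad\log|\Theta|\le MD(S+1)\log(q+1)=O(MD^2\iota).$$
Thus $B=O(HD^{7/4}\sqrt{M\iota}\,T^{3/4})$.

**Worst case over $\Theta$.** Let $u(\nu)\in\mathbb R^\Theta$ list the expected regrets of Fed-Coin with prior $\nu$. Suppose that the convex hull of these vectors misses the open set $\{u:\max_\theta u_\theta<B+1\}$. A separating hyperplane then gives a probability vector $\nu_0$ with $\langle\nu_0,u(\nu)\rangle\ge B+1$ for all $\nu$. Taking $\nu=\nu_0$ contradicts the Bayesian bound. Hence some distribution over priors gives regret at most $B+1$ on every $\theta\in\Theta$.

**Arbitrary federations.** Round a given federation to a member of $\Theta$, moving each transition distribution by at most $S/q$ in total variation and each reward by at most $1/q$. The two runs can be coupled so that all records and policies agree, except with probability at most $T(MHS+1)/q\le2/T$. The value of any policy changes by at most $(H+H^2S)/q\le2H/T^2$. The expected regrets therefore differ by $O(H)$. ∎

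## B LOWER BOUND FOR ANONYMOUS ALGORITHMS

Fix $\varepsilon,r,k$ and an anonymous algorithm. Let $L:=rk$, and let $a^\star\in[A]^L$ be a secret, to be chosen in Section B.4. The constant $C$ depends only on $r$ and $\varepsilon$ and is taken sufficiently large.

### B.1 The hard federations

**Dynamics.** The states are $+1$, $-1$ and an absorbing state $\bot$. Any further states are unused. At step 1, regardless of its action, an agent either *enters* by moving to $+1$, or moves to $\bot$.

The next $L+1$ steps are called *stages*. In stage $l$, the sign of an agent that entered is multiplied by a random $y_l\in\{\pm1\}$. During the remaining $H-L-2\ge H/2$ steps, the state is frozen and state $+1$ earns reward $1$. All other rewards are zero.

**Agents.** Set $K:=2^{2L+1}$. There are $n:=\lfloor M/(2K)\rfloor$ *teams* of $K$ agents each. The other $m\ge M/2$ agents form the *background*. A background agent enters with probability $\varepsilon/2$, and its $y_l$ are fair signs.

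A team is described by colorings $\kappa_1,\dots,\kappa_L:[A]\to\{0,1\}$ and a status, *active* or *inactive*. Its members are indexed by all sign vectors
$$g=\big(g_0,(g_l(0),g_l(1))_{l\le L}\big)\in\{\pm1\}^{2L+1}.$$
For member $g$, define
$$f_l(a):=g_l(\kappa_l(a)),\qquad b:=\begin{cases}\prod_{l\le L}g_l(1)&\text{if the team is active,}\\ g_0&\text{otherwise.}\end{cases}$$
This member enters with probability $\sigma\le\varepsilon$. When it plays $a_l$ in stage $l\le L$, the sign $y_l$ has mean $\varepsilon f_l(a_l)$. The sign $y_{L+1}$ has mean $\varepsilon b$.

Every such federation has heterogeneity $(\varepsilon,0)$. Indeed, take the common kernel that moves to $\bot$ at step 1 and uses fair signs in the stages.

**Null and planted teams.** We define two laws for a team. In both, the colorings of different stages are independent. In stage $l$, we draw a pair $(p,\beta)$, set $\kappa_l(a_l^\star)=\beta$, and color the other actions by independent $\mathrm{Ber}(p)$ variables.

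- For a *null* team, $p$ is uniform on $\{j/(r+1):1\le j\le r+1\}$ and $\beta\sim\mathrm{Ber}(p)$. The team is inactive. This law does not depend on $a^\star$.
- For a *planted* team, set $\varrho:=2^{-(r+1)}(r+1)^{-2}$. For $0\le j\le r+1$, add $\varrho(-1)^j\binom{r+1}{j}$ to the null probability of $(p,\beta)=(j/(r+1),1)$. The team is active if $\kappa_l^{-1}(1)=\{a_l^\star\}$ for every $l$.

The perturbation keeps all probabilities nonnegative. Being a finite difference of order $r+1$, it annihilates polynomials in $p$ of degree at most $r$. It therefore preserves the total mass, and also the joint law of the colors of any $r$ actions. Since $(p,\beta)=(0,1)$ has probability $\varrho$, a planted team is active with probability at least $\varrho^L$.

The hard random federation has $n$ independent planted teams.

### B.2 What a team reveals

Let $\mu_\pi$ be the law of a background agent's trajectory under $\pi$, given that it enters. This law does not depend on $a^\star$. The corresponding law for member $g$ is $\mu_\pi\ell_g$, where
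$$\ell_g(\tau):=(1+\varepsilon y_{L+1}b)\prod_{l\le L}\big(1+\varepsilon y_lf_l(a_l)\big)\le2^{L+1}.$$
Here $a_l$ and $y_l$ are read from the trajectory $\tau$. The function $\ell_g$ does not depend on $\pi$.

Call an entering trajectory *heavy* if $a_l=a_l^\star$ in at least $k$ stages, and *light* otherwise.

**Lemma B.1.**

*(i) For every team and entering trajectory,*
$$\frac1K\sum_g\ell_g(\tau)=1+\varepsilon^{L+1}\,\mathbf 1\{\text{team active},\ a_{1:L}=a^\star\}\prod_{l\le L+1}y_l .$$

*(ii) For any light $\tau_1,\dots,\tau_r$, the empirical distribution over $g$ of $(\ell_g(\tau_1),\dots,\ell_g(\tau_r))$ has the same law for a planted team as for a null team.*

*Proof.* (i) Let $g$ be uniform and expand the product. The signs $f_l(a_l)$ are independent and fair. The sign $b$ is fair and independent of them, unless the team is active and $a_{1:L}=a^\star$. In that case $b$ is their product, which yields the second term.

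(ii) Together, the trajectories use the secret action in at most $r(k-1)<L$ stages. Choose a stage $l$ in which none of them does. In an active team, $g_l(1)$ then affects their likelihoods only through $b$.

Thus, for either status and uniform $g$, the sign $b$ is fair and independent of all the values $f_{l'}(a)$ used by these trajectories. The empirical distribution is consequently a fixed function of the colors of at most $r$ actions per stage. These colors have the same law in both cases. ∎

The final state of an entering agent is $\prod_ly_l$. Under $\mu_\pi$, the sign $y_{L+1}$ is fair given the past. So if $n_{\rm act}$ teams are active, part (i) shows that
$$J(\pi)=J_0+\Gamma\,\mu_\pi(a_{1:L}=a^\star),\qquad \Gamma:=\frac{n_{\rm act}K}{M}\cdot\frac{\sigma\varepsilon^{L+1}(H-L-2)}2,$$
where $J_0$ does not depend on $\pi$. Playing $a^\star$ is a policy in $\Pi$, and therefore
$$\mathfrak R(T)=\Gamma\sum_{t=1}^T\big(1-\mu_{\pi_t}(a_{1:L}=a^\star)\big).\tag{6}$$

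### B.3 Replacing one team

We introduce two modified interactions. The algorithm is extended in an arbitrary fixed way to observations that are impossible in the true one.

Set $\lambda:=\varepsilon m/72$. In the *Poisson game*, the number of entering background agents in each episode is replaced by $\mathrm{Poi}(\lambda)+U$, with $U$ from Lemma D.2. This changes the law of the interaction by at most $2Te^{-m/14}$ in total variation.

The entering background now consists of a Poisson process of intensity $\lambda\mu_{\pi_t}$ and $U$ further independent trajectories. The server can simulate the latter. It can also simulate the trajectories that do not enter, since they have a known common law and bring the total to $M$.

In the *censored game*, we additionally treat every heavy trajectory of a team member as if that member had not entered.

**Lemma B.2.** *Let $v:=K2^{L+1}\sigma^2/\lambda$, and suppose that $w:=1/(4v\sqrt T)\ge4$. In the censored game with independent teams, changing one team from planted to null changes the law of $(\pi_1,\dots,\pi_T)$ by at most $w^{-r/2}$ in total variation.*

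*Proof.* Let $N_t$ count the copies of each trajectory produced in episode $t$ by the Poisson process and by the chosen team, after censoring. Condition on the other teams and on independent random seeds that generate everything else. Then $\pi_t$ is a deterministic function of $N_1,\dots,N_{t-1}$, so it suffices to compare the two laws of $(N_1,\dots,N_T)$.

**Step 1: One episode.** Fix the team and the policy, and work on the finite support of $\mu=\mu_\pi$. Member $g$ contributes $\tau$ with probability $q_g(\tau):=\sigma\mu(\tau)\ell_g(\tau)\mathbf 1\{\tau\text{ light}\}$. By Lemma B.1(i), the total intensity
$$\Lambda:=\lambda\mu+\sum_gq_g=(\lambda+\sigma K\mathbf 1_{\rm light})\,\mu$$
does not depend on the team. The generating function of the observation is
$$\mathbb E\prod_\tau(1+z_\tau)^{N(\tau)}=e^{\langle\Lambda,z\rangle}\Phi(z),\qquad \Phi(z):=\prod_g(1+\langle q_g,z\rangle)e^{-\langle q_g,z\rangle}=\sum_\alpha\Phi_\alpha z^\alpha .$$

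Let $\mathsf Q_\Lambda$ be the product Poisson law with mean $\Lambda$. The Charlier polynomials $C_\alpha:=(\partial_\Lambda^\alpha\mathsf Q_\Lambda)/\mathsf Q_\Lambda$ are orthogonal in $L^2(\mathsf Q_\Lambda)$, with squared norms $\alpha!/\Lambda^\alpha$. Applying $\partial^\alpha_\Lambda$ multiplies the generating function $e^{\langle\Lambda,z\rangle}$ by $z^\alpha$. The density of the observation with respect to $\mathsf Q_\Lambda$ is thus
$$\sum_{j\ge0}R_j,\qquad R_j:=\sum_{|\alpha|=j}\Phi_\alpha C_\alpha,\qquad R_0=1,\quad R_1=0.$$
Convergence in $L^2$ follows from the bound that we prove next.

Let $\xi_\tau$ be independent circular complex Gaussians with $\mathbb E|\xi_\tau|^2=1/\Lambda(\tau)$. The monomials $\xi^\alpha$ are also orthogonal, with squared norms $\alpha!/\Lambda^\alpha$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$ for complex $z$, we get, for $u>0$,
$$\sum_ju^j\|R_j\|^2=\mathbb E|\Phi(\sqrt u\,\xi)|^2\le\mathbb E\exp\Big(u\sum_g|\langle q_g,\xi\rangle|^2\Big)\le\frac1K\sum_g\mathbb E\,e^{uK|\langle q_g,\xi\rangle|^2}.$$
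Each $|\langle q_g,\xi\rangle|^2$ is exponentially distributed, with mean
$$\sum_\tau \frac{q_g(\tau)^2}{\Lambda(\tau)}\le\frac{\sigma^2}{\lambda}\sum_\tau\mu(\tau)\ell_g(\tau)^2\le\frac vK .$$
Taking $u=1/(2v)$ bounds the series by $2$. Since $\|R_0\|=1$, it follows that
$$\|R_j\|^2\le(2v)^j\qquad(j\ge2).\tag{7}$$

**Step 2: All episodes.** Let $\mathsf Q$ be the law under which each $N_t$ is drawn from $\mathsf Q_{\Lambda_t}$ given the past. It does not depend on the team. For a fixed team, the density of $(N_1,\dots,N_T)$ with respect to $\mathsf Q$ is
$$\prod_t\sum_jR_{t,j}=\sum_jF_{T,j},\qquad F_{0,j}:=\mathbf 1\{j=0\},\quad F_{t,j}:=\sum_{i\le j}F_{t-1,j-i}R_{t,i}.$$
The series converge absolutely almost surely, by (7) and $2v<1$.

Given the past, the $R_{t,i}$ are orthogonal. Induction on $t$, using (7) and $2vw=1/(2\sqrt T)$, gives
$$\sum_jw^j\|F_{T,j}\|_{L^2(\mathsf Q)}^2\le\Big(1+\sum_{i\ge2}(2vw)^i\Big)^T\le\Big(1+\frac1{2T}\Big)^T\le\sqrt e .$$
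By Cauchy–Schwarz and $w\ge4$,
$$\sum_{j>r}\|F_{T,j}\|_{L^2(\mathsf Q)}\le e^{1/4}\Big(\frac{w^{-r}}{w-1}\Big)^{1/2}\le w^{-r/2}.\tag{8}$$

**Step 3: Low degrees cancel.** Fix $(N_1,\dots,N_T)$, which also fixes the policies. As formal power series,
$$\log\Phi(z)=\sum_{i\ge2}\frac{(-1)^{i-1}}i\sum_g\langle q_g,z\rangle^i .$$
Hence $F_{T,j}$ is a linear combination of products of sums of the form $\sum_g\ell_g(\tau_1)\cdots\ell_g(\tau_i)$. Each product involves $j$ light trajectories in total, and the coefficients do not depend on the team.

For $j\le r$, Lemma B.1(ii) shows that $F_{T,j}$ has the same average over planted teams as over null teams. By (8), the two averaged densities differ by at most $2w^{-r/2}$ in $L^1(\mathsf Q)$. ∎

### B.4 Proof of Theorem 5.1

Choose
$$\sigma^2:=\min\Big\{\varepsilon^2,\ \frac{\lambda}{80\,K\,2^{L+1}M^{2/r}\sqrt T}\Big\}.$$
Then $w\ge20M^{2/r}$, so $nw^{-r/2}\le1/20$. Since $\lambda\ge\varepsilon M/144$, we also have
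$$\sigma\ge C^{-k}\min\{1,\,M^{1/2-1/r}T^{-1/4}\}.\tag{9}$$

Set $\delta:=1/(20\cdot2^{L+1}M)$ and define the event
$$\mathcal B:=\Big\{\sum_{t\le T}\mu_{\pi_t}(\text{heavy})>\delta\Big\}.$$
We bound its probability in five steps, each contributing at most $1/20$.

1. *Start from the Poisson game with null teams.* Its law does not depend on $a^\star$. Each trajectory is heavy for at most a fraction $2^LA^{-k}$ of the secrets. By Markov's inequality, some secret satisfies $\mathbb P(\mathcal B)\le T2^LA^{-k}/\delta$. This is at most $1/20$ by the assumption on $A$. Fix such a secret.

2. *Introduce censoring.* Couple the two games until the first heavy trajectory of a team member. In episode $t$, such a trajectory has conditional probability at most $M2^{L+1}\mu_{\pi_t}(\text{heavy})$. The games can disagree about $\mathcal B$ only if it first occurs while the running sum, including episode $t$, is at most $\delta$. This has probability at most $M2^{L+1}\delta=1/20$.

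3. *Replace the null teams by planted teams, one at a time.* By Lemma B.2, this costs at most $nw^{-r/2}\le1/20$.

4. *Remove censoring.* This costs at most $1/20$, as in step 2.

5. *Restore the true background.* This costs at most $2Te^{-m/14}\le1/20$, by the assumption on $M$.

Thus $\mathbb P(\mathcal B)\le1/4$ in the hard random federation.

By Chebyshev's inequality and the assumption on $M$,
$$\mathbb P\big(n_{\rm act}<n\varrho^L/2\big)\le\frac4{n\varrho^L}\le\frac14 .$$
Also $nK\ge M/4$. So with probability at least $1/2$, the event $\mathcal B$ fails and $\Gamma\ge\varrho^L\varepsilon^{L+1}\sigma H/32$.

A trajectory with $a_{1:L}=a^\star$ is heavy, so in this case (6) gives $\mathfrak R(T)\ge\Gamma(T-\delta)\ge\Gamma T/2$. The regret in (6) is always nonnegative. Hence
$$\mathbb E\,\mathfrak R(T)\ge\varrho^L\varepsilon^{L+1}\sigma HT/128 .$$
Some realization of the teams attains this average. Inserting (9) and enlarging $C$ proves the theorem. ∎

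### B.5 Proof of Corollary 5.2

For $3/4\le b\le1$, a weighted geometric mean gives
$$\min\{T,M^{1/2}T^{3/4}\}\le M^{2-2b}T^b.$$
Sufficiency follows from Theorem 4.1 and $\mathfrak R(T)\le HT$.

For necessity, fix $\zeta\ge2$. Apply Theorem 5.1 with $k=r$, $T=\lceil M^\zeta\rceil$ and the smallest admissible $S,H,A$. Letting $M\to\infty$ yields
$$\frac12-\frac1r+\frac{3\zeta}4\le a+b\zeta+O\Big(\frac{1+\zeta}r\Big),$$
where the implied constant depends only on the degree of the polynomial prefactor. Now let $r\to\infty$. Taking $\zeta=2$ gives $a+2b\ge2$, and letting $\zeta\to\infty$ gives $b\ge3/4$. ∎

## C LOWER BOUND FOR DETERMINISTIC POLICIES

We prove Proposition 5.3 by slowing down the construction of Kwon et al. (2021) so that it has heterogeneity $(\varepsilon,0)$. Set
$$L:=\lceil\log_2(4T)\rceil,\quad M:=L+1,\quad W:=\lceil\varepsilon^{-1}\log(4TM^2)\rceil,\quad H:=2M(W+1).$$
The agents are numbered $0,\dots,L$, and the secret $a^\star$ is uniform on $\{0,1\}^L$. The states are $\mathsf{live}$ (the initial state), $\mathsf{wait}_0$, $\mathsf{wait}_1$ and an absorbing state $\bot$.

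**Dynamics.** The first half of an episode has $L+1$ stages of $W+1$ steps. At the first step of a stage, action $a$ moves $\mathsf{live}$ to $\mathsf{wait}_a$, and any agent still waiting moves to $\bot$.

During the other $W$ steps, the common kernel leaves every state unchanged. The individual kernel moves a waiting agent to $\bot$ if the agent is *dropped*, and to $\mathsf{live}$ otherwise. It leaves the other states unchanged. An agent in $\mathsf{wait}_a$ is dropped according to the following rules.

- In stage $l\le L$ with $a=a_l^\star$, only agent $l$ is dropped.
- In stage $l\le L$ with $a\ne a_l^\star$, the agents $i<l$ are dropped.
- In stage $L+1$, all agents except agent $0$ are dropped.

In the second half of the episode, states are frozen and $\mathsf{live}$ earns reward $1$ per step.

**Values.** A policy in $\Pi$ gives the same action $a_l$ to all live agents at the start of stage $l$. Its value is $0$ unless $a_{1:L}=a^\star$. In that case its value is at least
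$$\frac H{2M}\big(1-Me^{-\varepsilon W}\big)\ge\frac{11}{12}\cdot\frac H{2M}.$$

**Observations.** Sample in advance all choices between the common and individual kernels. With probability at least $1-TM^2e^{-\varepsilon W}\ge3/4$, every agent uses its individual kernel in every window of $W$ steps in every episode. Condition on this event. It is independent of $a^\star$, and the waiting times remain i.i.d.

By induction, the live agents before stage $l$ are the agents $i\ge l$ and exactly one agent $i<l$. So exactly one agent is dropped in each stage $l\le L$. The last survivor is agent $0$ if $a_{1:L}=a^\star$, and otherwise it is dropped in stage $L+1$.

Consequently, the law of the observed multiset is the same for all secrets other than the sequence played. The conditional probability of ever playing the secret is thus at most $T2^{-L}\le1/4$. With probability at least $9/16$ it is never played, which gives
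$$\mathbb E\,\mathfrak R(T)\ge\frac9{16}\cdot\frac{11}{12}\cdot\frac{HT}{2M}\ge\frac{HT}{4M}.$$
Some secret attains this average. ∎

## D TECHNICAL LEMMAS

**Lemma D.1.** *If $P,Q$ are laws on a finite set and $\mathbb E_PY^2,\mathbb E_QY^2\le V$, then $(\mathbb E_PY-\mathbb E_QY)^2\le4V\,\mathrm{KL}(P\|Q)$.*

*Proof.* By Cauchy–Schwarz, the left side is at most
$$\sum(\sqrt P-\sqrt Q)^2\cdot\sum Y^2(\sqrt P+\sqrt Q)^2.$$
The first factor is at most $\mathrm{KL}(P\|Q)$, and the second is at most $4V$. ∎

**Lemma D.2 (A binomial has an approximate Poisson summand).** *For $m\ge1$ and $\varepsilon\in(0,1]$, there is a nonnegative integer random variable $U$ such that the independent sum $\mathrm{Poi}(\varepsilon m/72)+U$ is within total variation $2e^{-m/14}$ of $\mathrm{Bin}(m,\varepsilon/2)$.*

*Proof.* Thinning both variables with probability $\varepsilon$ reduces the claim to $\varepsilon=1$. Let $\lambda=m/72$ and
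$$\Psi(z):=2^{-m}(1+z)^me^{-\lambda(z-1)}=\sum_{j\ge0}\psi_jz^j .$$
The sequence $\psi$ sums to one, and its convolution with $\mathrm{Poi}(\lambda)$ is $\mathrm{Bin}(m,1/2)$. The identity $(1+z)\Psi'=(m-\lambda-\lambda z)\Psi$ gives
$$(j+1)\psi_{j+1}=(m-\lambda-j)\psi_j-\lambda\psi_{j-1},\qquad\psi_{-1}=0,\quad\psi_0>0.$$

Suppose that $0\le\psi_{j-1}\le8\psi_j$ and $j+1\le3m/4$. Then the right side is at least $(m-j-9\lambda)\psi_j\ge m\psi_j/8$, so $\psi_{j+1}\ge\psi_j/8$. By induction, $\psi_j>0$ for all $j\le3m/4$.

Cauchy's estimate on $|z|=3$ gives $|\psi_j|\le2^me^{4\lambda}3^{-j}$, and hence
$$\sum_{j>3m/4}|\psi_j|\le\tfrac32\exp\Big(m\big(\log2+\tfrac1{18}-\tfrac34\log3\big)\Big)\le2e^{-m/14}.$$
Let the law of $U$ be proportional to $(\psi_j)_{j\le3m/4}$. It is within $4e^{-m/14}$ of $\psi$ in $\ell_1$. Convolving with $\mathrm{Poi}(\lambda)$ does not increase this distance, which proves the lemma. ∎
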